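# Larger shifts in multiplicative algorithms for computing *D*-optimal designs: a sharp monotonicity threshold and convergence beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative algorithm for *D*-optimal designs on a finite design space contains a shift that controls the step length. Dette, Pepelyshev and Zhigljavsky proved that the determinant is nondecreasing if the shift is at most $\delta/2$, where $\delta$ is the minimum of the current variance function. For models with $m\ge2$ parameters, the best possible bound in terms of $m$ and $\delta$ is determined here. If this bound holds, $m\ge3$, the shifts are bounded below and the initial weights are positive, then the whole sequence of designs converges to a *D*-optimal design, which need not be unique. Convergence from positive initial weights is also proved in a range where the determinant may decrease. This range includes nonnegative shifts bounded by $\min\{2\delta/3,\kappa m\}$ for any fixed $\kappa<1/2$, and nonnegative shifts bounded by $\min\{3\delta/4,\,0.48m\}$. The restriction $\kappa<1/2$ is necessary.

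## 1. Introduction

We work with the linear regression model
$$y=\theta^{\mathrm T}u+\varepsilon, \tag{1}$$
with $m\ge2$ unknown parameters and uncorrelated, centred errors of equal variance. The design space $\mathcal U=\{u_1,\dots,u_n\}$ consists of nonzero vectors that span $\mathbb R^m$. A design $\xi$ is a probability vector $(w_1,\dots,w_n)$, and its information matrix is
$$M(\xi)=\sum_{i=1}^n w_iu_iu_i^{\mathrm T}.$$
If this matrix is nonsingular, we call $\xi$ nonsingular and define the variance function $d(u_i,\xi)=u_i^{\mathrm T}M^{-1}(\xi)u_i$. It satisfies $\sum_iw_id(u_i,\xi)=m$.

A *D*-optimal design maximizes $\det M(\xi)$. There may be many such designs, but they share one information matrix $M_*$, because $\log\det$ is strictly concave. By the equivalence theorem of Kiefer and Wolfowitz (1960), a nonsingular design $\xi^*$ is *D*-optimal if and only if $d(u_i,\xi^*)\le m$ for all $i$. Equality then holds on its support.

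This paper concerns the shifted multiplicative algorithms of Dette et al. (2008). These authors proved monotonicity for shifts up to one half of the minimum of the variance function. In most of their examples the factors $0.6$ and $0.7$ gave faster convergence, but they advised against these factors for lack of a guarantee.

In Section 2 we replace their bound by the best possible one that depends only on $m$ and on this minimum. In Section 3 we show that convergence persists in a range where monotonicity fails, provided that the shifts are nonnegative and bounded away from $m/2$. The proof uses a corrected log-determinant as a Lyapunov function. Section 4 compares the bounds numerically.

## 2. A sharp threshold for monotonicity

Throughout, the initial design $\xi^{(0)}$ has positive weights at all points of $\mathcal U$. The algorithm is
$$w_i^{(r+1)}=w_i^{(r)}\,\frac{d(u_i,\xi^{(r)})-\beta_r}{m-\beta_r},\qquad r=0,1,\dots, \tag{2}$$
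where $\beta_r<m$ is the shift. Put
$$\delta(\xi)=\min_i d(u_i,\xi)\in(0,m],\qquad \beta^{(r)}=\delta(\xi^{(r)}).$$

Monotonicity for $\beta_r=0$ goes back to Titterington (1976); see also Pázman (1986). Theorem 1 of Dette et al. (2008) gives monotonicity under the condition
$$\beta_r\le\beta^{(r)}/2. \tag{3}$$
For models with an intercept, Yu (2010a) proved the conjecture of Titterington (1978) that $\beta_r=1$ is monotonic. Yu (2010b) showed that all limit points are then optimal if $m\ge3$, and Yu (2010c) extended (3) to Bayesian *D*-optimality. For the unshifted algorithm, error bounds of order $(\log n)/r$ are given by Cohen et al. (2019), Zhao (2022) and Chu and Li (2026). We know of no published guarantee for shifts larger than $\max\{1,\beta^{(r)}/2\}$.

Define $B_m(\delta)=\delta$ for $0<\delta\le1$, and $B_m(m)=m/2$. For $1<\delta<m$, let $B_m(\delta)$ be the root $\beta\in(0,\delta)$ of
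$$\frac{\delta-\beta}{m-\beta}\left(\frac{\bar\delta-\beta}{m-\beta}\right)^{m-1}=1,\qquad \bar\delta=\frac{(m-1)\delta}{\delta-1}. \tag{4}$$

This root exists and is unique. Indeed, put $z=m/\delta-1$, $\lambda=\beta/(m-\beta)$ and $p(s)=(1+s)(1-s/(m-1))^{m-1}$. The left side of (4) equals $p(-\lambda z)/p(z)$. Now $p$ increases strictly from $0$ to $1$ on $[-1,0]$, and $0<p(z)<1$. Hence the left side decreases strictly from a value above $1$ to $0$ as $\beta$ runs from $0$ to $\delta$.

Lemma 1 below shows that
$$\max\Big\{1,\frac\delta2\Big\}\le\frac{(m-1)\delta}{\delta+m-2}\le B_m(\delta)\le\frac m2\qquad(1\le\delta\le m). \tag{5}$$
Thus $B_m(\delta)>\delta/2$ whenever $\delta<m$. Since $\delta(\xi)\ge1$ in models with an intercept, the threshold also covers Titterington's choice.

We measure progress by
$$\Delta(\xi)=\log\det M_*-\log\det M(\xi),\qquad K(\xi^*,\xi)=\sum_iw_i^*\log\frac{w_i^*}{w_i}.$$

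**Theorem 1.** *Suppose that in every step of (2)*
$$\beta_r\le B_m(\beta^{(r)}), \tag{6}$$
*and let $\xi^*$ be any D-optimal design.*

*(i) The sequence $\det M(\xi^{(r)})$ is nondecreasing, and $K(\xi^*,\xi^{(r)})$ is nonincreasing.*

*(ii) Put $a_r=m/(m-\beta_r)$ if $\beta_r\le0$, and $a_r=1-\beta_r/B_m(\beta^{(r)})$ otherwise. Then*
$$\Delta(\xi^{(r)})\sum_{k=0}^ra_k\le mK(\xi^*,\xi^{(0)}).$$

*(iii) Assume that $\sum_r(m-\beta_r)^{-1}=\infty$, which is true if the shifts are bounded below. If $m=2$, assume also that $\beta_r\le\max\{c,\beta^{(r)}/2\}$ for a constant $c<1$. Then $\xi^{(r)}$ converges to a D-optimal design.*

*Moreover, (6) is sharp:*

*(iv) For every $\delta\in(0,m)$ there are a design space and an initial design with $\beta^{(0)}=\delta$ for which every $\beta_0\in(B_m(\delta),m)$ gives a negative weight or a strictly smaller determinant.*

We need notation for a single step. For a nonsingular design $\xi$ and a shift $\beta$, put
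$$d_i=d(u_i,\xi),\quad x_i=\frac m{d_i},\quad q_i=\frac{w_id_i}m,\quad t_i=\frac{d_i-\beta}{m-\beta},\quad\lambda=\frac\beta{m-\beta}.$$
The updated design $\xi'=T_\beta\xi$ has weights
$$w_i'=w_it_i=q_i+\lambda(q_i-w_i), \tag{7}$$
and a prime marks the quantities that belong to it. The longest step allowed by (6) is $S\xi=T_{B_m(\delta(\xi))}\xi$. We call $\xi$ *stationary* if $d_i=m$ on its support.

For $0\le\beta<m$ let
$$\varphi(x)=\varphi_\beta(x)=\log\frac{m/x-\beta}{m-\beta},\qquad0<x<m/\beta,$$
where $m/0=\infty$. Then $\log t_i=\varphi(x_i)$, $\varphi(1)=0$ and
$$\varphi'(x)=-\frac m{x(m-\beta x)}.$$
So $\varphi$ is strictly decreasing, strictly convex for $x\le m/(2\beta)$, and concave for $x\ge m/(2\beta)$.

The proof rests on three lemmas. The first uses the idea behind Cîrtoaje's half convex function theorem; see Cîrtoaje and Baiesu (2011). The eigenvalues in Lemma 2(b) were used by Harman and Pronzato (2007) to discard nonoptimal points. Deducing convergence of the weights from a decreasing Kullback–Leibler divergence follows Csiszár and Tusnády (1984).

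**Lemma 1.** *The function $B_m$ is continuous on $(0,m]$ and satisfies (5). Let $0\le\beta\le B_m(\delta)$, $1<x\le m/\delta$ and $x<m$. Put $y=(m-x)/(m-1)$, and let $\ell$ be the tangent line of $\varphi$ at $y$. Then $\varphi$ is finite on $(0,x]$, $\varphi>\ell$ on $(0,x]\setminus\{y\}$, and*
$$G(x):=\varphi(x)+(m-1)\varphi(y)=\varphi(x)-\ell(x)+m\ell(1)\ge0. \tag{8}$$
*If $\beta<1$, then $G(x)>0$.*

**Lemma 2.** *Let $\xi$ be nonsingular.*

*(a) Let $v_1,\dots,v_m$ be orthonormal eigenvectors of $A=M^{-1/2}(\xi)M(T_0\xi)M^{-1/2}(\xi)$, with eigenvalues $1/X_1,\dots,1/X_m$. Put $\pi_{ji}=w_i\big(v_j^{\mathrm T}M^{-1/2}(\xi)u_i\big)^2$. Then*
$$\sum_i\pi_{ji}=1,\qquad\sum_j\pi_{ji}=mq_i,\qquad0<X_j\le\frac m{\delta(\xi)},\qquad\sum_jX_j\le m.$$
*The last inequality is an equality if and only if $x_i=X_j$ whenever $\pi_{ji}>0$. Further, with*
$$\tau_j=\sum_i\pi_{ji}t_i=\frac{m/X_j-\beta}{m-\beta},$$
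*we have $\det M(\xi')=\det M(\xi)\prod_j\tau_j$. If all $\tau_j$ are positive, then $mq_i'=\sum_j\pi_{ji}t_i/\tau_j$.*

*(b) Let $\xi^*$ be D-optimal, and let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $M_*^{-1/2}M(\xi)M_*^{-1/2}$. Then $\sum_j\mu_j\le m$, and $x_i\le\mu_1$ whenever $w_i^*>0$. For every concave function $F$ on $(0,\infty)$,*
$$m\sum_iw_i^*F(1/x_i)\ge\sum_jF(1/\mu_j).$$
*In particular,*
$$m\sum_iw_i^*\log(1/x_i)\ge\Delta(\xi),\qquad\sum_iw_i^*x_i\le1. \tag{9}$$

**Lemma 3.** *Let $\xi$ be nonsingular and $0\le\beta\le B_m(\delta(\xi))$.*

*(a) $\det M(\xi')\ge\det M(\xi)$.*

*(b) $\sum_{i:\,w_i^*>0}w_i^*\log t_i\ge0$ for every D-optimal design $\xi^*$.*

*(c) Let $\xi$ be nonstationary. If $\beta<1$, then (a) is strict. If $m\ge3$, then $\det M(S^2\xi)>\det M(\xi)$.*

**Proof of Lemma 1.** Regard $y=(m-x)/(m-1)$ and $G$ as functions of $x$ for $1\le x<\min\{m,m/\beta\}$. Then $G(1)=0$ and
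$$G'(x)=\varphi'(x)-\varphi'(y)=\frac{m(x-y)\,[m-\beta(x+y)]}{xy(m-\beta x)(m-\beta y)}.$$
The sum $x+y$ is nondecreasing in $x$ and lies in $[2,m]$. This has three consequences:

- $G'$ changes sign at most once, and only from positive to negative.
- $G$ is nondecreasing if $\beta\le1$, and strictly increasing if $\beta<1$.
- $G$ is strictly decreasing if $\beta>m/2$.

Let $1<\delta<m$ and $0\le\beta<\delta$. Then $G(m/\delta)$ is the logarithm of the left side of (4). So $\beta\le B_m(\delta)$ if and only if $G(m/\delta)\ge0$. It follows that $B_m(\delta)\le m/2$.

For $\beta=(m-1)\delta/(\delta+m-2)$, the bracket in $G'$ vanishes at $x=m/\delta$. Hence $G'\ge0$ on $[1,m/\delta]$, and $\beta\le B_m(\delta)$. The first inequality in (5) and the cases $\delta=1,m$ are immediate. The root of (4) is continuous in $\delta\in(1,m)$. Continuity at $1$ and $m$ follows from (5) and $B_m(\delta)\le\delta$.

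Now let $\beta$ and $x$ be as in the statement. If $\delta\le1$, then $\beta\le1$, so $x<m/\beta$ and $G(x)\ge0$. If $\delta>1$, then $\beta<\delta$, so again $x<m/\beta$. In this case $G(1)=0$, $G(m/\delta)\ge0$ and the sign pattern of $G'$ give $G(x)\ge0$. The identity in (8) holds because $\ell(x)+(m-1)\ell(y)=m\ell(1)$.

Finally, $y<1\le m/(2\beta)$. By strict convexity, $\varphi>\ell$ on $(0,m/(2\beta)]\setminus\{y\}$. In particular $\ell(1)<0$, and (8) yields $\varphi(x)>\ell(x)$. If $x>m/(2\beta)$, then $\varphi-\ell$ is concave on $[m/(2\beta),x]$ and positive at both ends, so it is positive throughout. ■

**Proof of Lemma 2.** (a) Put $b_i=\sqrt{w_i}\,M^{-1/2}(\xi)u_i$. Then $\sum_ib_ib_i^{\mathrm T}=I$, $\|b_i\|^2=mq_i$ and $\pi_{ji}=(v_j^{\mathrm T}b_i)^2$. This gives the two sums.

Since $A=\sum_ib_ib_i^{\mathrm T}/x_i$, we have $1/X_j=\sum_i\pi_{ji}/x_i$. Therefore $0<X_j\le m/\delta(\xi)$. By the inequality between harmonic and arithmetic means,
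$$\sum_jX_j\le\sum_{j,i}\pi_{ji}x_i=m\sum_iq_ix_i=m,$$
with the stated case of equality.

The matrix $N=M^{-1/2}(\xi)M(\xi')M^{-1/2}(\xi)$ equals $(mA-\beta I)/(m-\beta)$. It has eigenvectors $v_j$ and eigenvalues $\tau_j$. The remaining claims follow, since $mq_i'=t_i\,b_i^{\mathrm T}N^{-1}b_i$.

(b) By the equivalence theorem, $\sum_j\mu_j=\sum_iw_id(u_i,\xi^*)\le m$. Let $g_j$ be orthonormal eigenvectors belonging to the $\mu_j$, and put $c_{ij}=(g_j^{\mathrm T}M_*^{-1/2}u_i)^2/m$. Then
$$1/x_i=\sum_jc_{ij}/\mu_j,\qquad\sum_iw_i^*c_{ij}=1/m,$$
and $\sum_jc_{ij}=1$ whenever $w_i^*>0$. So $x_i\le\mu_1$ for these $i$, and Jensen's inequality gives the claim for $F$. The choices $F(s)=\log s$ and $F(s)=-1/s$ yield (9). ■

**Proof of Lemma 3.** (a) Number the $X_j$ so that $X_1$ is the largest. Note that $X_1<m$, because all $X_j$ are positive and their sum is at most $m$.

If $X_1\le1$, then all $\tau_j\ge1$. In this case equality in (a) forces all $X_j=1$, and then $\xi$ is stationary by Lemma 2(a).

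If $X_1>1$, apply Lemma 1 with $x=X_1$. The line $\ell$ is strictly decreasing and $\sum_{j\ge2}X_j\le(m-1)y$. Hence
$$\log\frac{\det M(\xi')}{\det M(\xi)}=\sum_j\varphi(X_j)\ge\varphi(X_1)+\sum_{j\ge2}\ell(X_j)\ge G(X_1)\ge0. \tag{10}$$

(b) Put $x=\min\{\mu_1,m/\delta(\xi)\}$. Then $x<m$, and $x_i\le x$ on the support of $\xi^*$. If $x\le1$, every term of the sum is nonnegative.

Otherwise take $\ell$ from Lemma 1, put $k=\varphi(x)-\ell(x)>0$, and define
$$F(s)=\begin{cases}\ell(1/s)+k,&0<s\le1/x,\\ \min\{\varphi(1/s),\ \ell(1/s)+k\},&s\ge1/x.\end{cases}$$
Both $\varphi(1/s)$ and $\ell(1/s)+k$ are concave in $s$, and they agree at $s=1/x$. At that point the right derivative of $F$ is at most the left derivative. So $F$ is concave on $(0,\infty)$.

By Lemma 1, $F(s)\ge\ell(1/s)$ for all $s$. Also $F(1/\mu_1)=\ell(\mu_1)+k$. Lemma 2(b) and (8) now give
$$m\sum_iw_i^*\varphi(x_i)\ge\sum_jF(1/\mu_j)\ge k+\sum_j\ell(\mu_j)\ge k+m\ell(1)=G(x)\ge0.$$

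(c) Suppose that $\xi$ is nonstationary and that equality holds in (a). Then $X_1>1$ and (10) consists of equalities. This is impossible if $\beta<1$, since then $G(X_1)>0$.

In general, equality forces $X_2=\dots=X_m=y$ and $\sum_jX_j=m$. By Lemma 2(a), each support point is then of one of two kinds:

- $x_i=X_1>1$, and $M^{-1/2}(\xi)u_i$ is parallel to $v_1$;
- $x_i=y<1$, and $M^{-1/2}(\xi)u_i$ is orthogonal to $v_1$.

So the support points with $x_i>1$ span a line, and those with $x_i<1$ span a space of dimension $m-1$.

Take $\beta=B_m(\delta(\xi))>0$. For a point of the second kind, $t_i=\tau_2=\dots=\tau_m>0$, and thus $q_i'=q_i$. By (7),
$$x_i'=w_i'/q_i'=1+\lambda(1-y)>1.$$
Therefore $S\xi$ is nonstationary, and its support points with $x_i'>1$ span a space of dimension at least $m-1$. For $m\ge3$ this is not a line, so the step from $S\xi$ to $S^2\xi$ increases the determinant strictly. ■

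**Proof of Theorem 1.** (i), (ii) Since $B_m(\delta)\le\delta$, the weights remain nonnegative. We argue by induction. Write $\xi=\xi^{(r)}$ and $B=B_m(\beta^{(r)})$, and assume that $\xi$ is nonsingular with $K(\xi^*,\xi)<\infty$.

By Lemma 3, the designs $T_0\xi$ and $S\xi$ have determinants at least $\det M(\xi)$, and $K(\xi^*,S\xi)\le K(\xi^*,\xi)$. By (9),
$$K(\xi^*,T_0\xi)\le K(\xi^*,\xi)-\Delta(\xi)/m.$$

The update (7) is affine in $\lambda$. If $\beta_r\le0$, then $\xi^{(r+1)}=a_rT_0\xi+(1-a_r)\xi$. If $\beta_r>0$, then $\xi^{(r+1)}=aT_0\xi+(1-a)S\xi$ with
$$a=1-\frac{\beta_r(m-B)}{B(m-\beta_r)}\ge a_r.$$
Concavity of $\log\det$ and convexity of $K(\xi^*,\cdot)$ give (i), together with
$$K(\xi^*,\xi^{(r)})-K(\xi^*,\xi^{(r+1)})\ge a_r\Delta(\xi^{(r)})/m.$$
Summing, and using that $\Delta(\xi^{(r)})$ is nonincreasing, we obtain (ii).

(iii) Suppose that $\Delta(\xi^{(r)})$ has a positive limit. Then $\sum_ra_r<\infty$ by (ii). As $\sum_r(m-\beta_r)^{-1}=\infty$, there are infinitely many indices with $\beta_r>0$. Denote them by $r_1<r_2<\cdots$. Along them, $\beta_{r_k}-B_m(\beta^{(r_k)})\to0$.

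Every other step moves the design by at most $2a_r$ in the $\ell_1$-norm, and these amounts are summable. All iterates lie in a compact set of nonsingular designs, on which $S$ is continuous. Consequently
$$\xi^{(r_{k+1})}-S\xi^{(r_k)}\to0.$$
If $\bar\xi$ is a limit point of $\{\xi^{(r_k)}\}$, then so are $S\bar\xi$ and $S^2\bar\xi$. By (i), these three designs have the same determinant.

For $m\ge3$, Lemma 3(c) shows that $\bar\xi$ is stationary. For $m=2$, passing to the limit in the additional assumption gives $B_2(\delta(\bar\xi))\le\max\{c,\delta(\bar\xi)/2\}$. A nonstationary $\bar\xi$ would have $\delta(\bar\xi)<2$ and hence $B_2(\delta(\bar\xi))<1$, which contradicts Lemma 3(c). So $\bar\xi$ is stationary in this case too.

By (i), $K(\xi^*,\bar\xi)<\infty$, so the support of $\bar\xi$ contains that of $\xi^*$. Thus $d(u_i,\bar\xi)=m$ whenever $w_i^*>0$, and (9) gives $\Delta(\bar\xi)\le0$. This contradicts our supposition, so $\Delta(\xi^{(r)})\to0$.

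Every limit point of $\{\xi^{(r)}\}$ is therefore *D*-optimal. Choose one of them as $\xi^*$. Then $K(\xi^*,\xi^{(r)})$ is nonincreasing and tends to zero along a subsequence. It therefore tends to zero, and $\xi^{(r)}\to\xi^*$.

(iv) For $1<\delta<m$, take $m$ linearly independent points with weights $1/\delta,1/\bar\delta,\dots,1/\bar\delta$. Then $d_i=1/w_i$, and $\beta^{(0)}=\delta$ because $\bar\delta>m$. The ratio of the new determinant to the old one is the left side of (4), which is less than $1$ for $B_m(\delta)<\beta_0\le\delta$. Any $\beta_0\in(\delta,m)$ gives a negative weight.

For $\delta\le1$ the last observation is enough. A design with $\beta^{(0)}=\delta$ is the uniform one on the unit vectors $e_1,\dots,e_m$ and $se_1$, where $s\in(0,1)$ solves $(m+1)s^2/(1+s^2)=\delta$. ■

**Remark 1** (*Explicit rules*). By (5), the shift
$$\beta_r=\min\left\{\beta^{(r)},\ \frac{(m-1)\beta^{(r)}}{\beta^{(r)}+m-2}\right\}$$
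satisfies (6) and needs no root finding. For $m\ge3$ it yields monotone convergence.

If $\xi^{(0)}$ is uniform and $0\le\beta_r\le\gamma B_m(\beta^{(r)})$ with a constant $\gamma<1$, then Theorem 1(ii) gives
$$\Delta(\xi^{(r)})\le\frac{m\log n}{(1-\gamma)(r+1)}.$$
This extends the known bound for $\gamma=0$. It is a worst-case guarantee and does not show that shifting accelerates the algorithm.

**Remark 2** (*The assumptions in part (iii)*). If $n=m$, the optimal weights are $1/m$, and (7) becomes
$$w_i^{(r+1)}-\frac1m=-\frac{\beta_r}{m-\beta_r}\Big(w_i^{(r)}-\frac1m\Big). \tag{11}$$
For negative shifts with $\sum_r(m-\beta_r)^{-1}<\infty$, a nonuniform initial design converges to a nonoptimal limit. Some restriction on very negative shifts is thus needed even under (3).

For $m=2$ and $\beta_r=1$, formula (11) gives a cycle of period two, as observed by Pronzato et al. (2000) and Yu (2010b). Hence the additional assumption for $m=2$ cannot be omitted.

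## 3. Convergence without monotonicity

For $m\ge3$ and $\delta<m$, the formula for $G'$ shows that $B_m(\delta)<m/2$. In contrast, (11) is a contraction for every fixed shift below $m/2$. This suggests that the determinant is not the best quantity for proving convergence.

Let $h(x)=x-1-\log x$, and define
$$\psi(x)=\begin{cases}h(x),&x\ge1,\\[1mm] h(2-x),&2/3\le x\le1,\\[1mm] 2x-1-\log(2x)-\dfrac x2\log\dfrac{2x}{2-x},&0<x\le2/3.\end{cases}$$
This function is twice continuously differentiable, with $\psi(1)=\psi'(1)=0$, $\psi(0+)=\infty$ and
$$\psi''(1-z)=\begin{cases}(1+z)^{-2},&0\le z\le1/3,\\[1mm] (z^2+4z-1)(1-z^2)^{-2},&1/3\le z<1.\end{cases} \tag{12}$$
For $z\ge1/3$ we have $z^2+4z-1\ge(1-z)^2$. Hence $\psi$ is strictly convex, and
$$\psi(1-z)\ge\psi(1+z)\quad(0\le z<1),\qquad\text{with equality for }z\le1/3. \tag{13}$$

For $0<\delta<m$, let $C_m(\delta)$ be the root $\beta\in(0,\delta)$ of
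$$\psi\left(\frac{m(\delta-\beta)}{\delta(m-\beta)}\right)=\psi\left(\frac m\delta\right), \tag{14}$$
and put $C_m(m)=m/2$. The argument on the left equals $1-\lambda(m/\delta-1)$. It decreases strictly from $1$ to $0$ as $\beta$ runs from $0$ to $\delta$. So the left side increases strictly from $0$ to $\infty$, and the root is unique.

**Theorem 2.** *Let $0<\kappa<1/2$, and suppose that in every step of (2)*
$$0\le\beta_r\le\min\{C_m(\beta^{(r)}),\ \kappa m\}.$$
*Then $\xi^{(r)}$ converges to a D-optimal design. The determinants are nondecreasing from some index on, and $\Delta(\xi^{(r)})=o(1/r)$.*

**Corollary 1.** *Let $0<\kappa<1/2$ and $\kappa<\gamma<1$ satisfy*
$$\psi\left(\frac{1-\gamma}{1-\kappa}\right)\le\psi\left(\frac\gamma\kappa\right). \tag{15}$$
*Then the conclusions of Theorem 2 hold whenever $0\le\beta_r\le\min\{\gamma\beta^{(r)},\kappa m\}$ for all $r$. Condition (15) holds for $\gamma=2/3$ with every $\kappa<1/2$, and for the pairs $(\gamma,\kappa)=(0.7,0.49)$, $(0.75,0.48)$, $(0.8,0.45)$ and $(0.9,1/3)$.*

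The correction to the log-determinant is built from $\eta=h-\psi$. Explicitly,
$$\eta(x)=\begin{cases}0,&x\ge1,\\[1mm]2(x-1)+\log\dfrac{2-x}x,&2/3\le x\le1,\\[2mm]\log2-x+\dfrac x2\log\dfrac{2x}{2-x},&0<x\le2/3.\end{cases}$$
On the last two intervals, $\eta''$ equals $x^{-2}-(2-x)^{-2}$ and $2/(x(2-x)^2)$, respectively. Thus $\eta$ is convex and nonincreasing, and $0\le\eta\le\log2$. Differentiation also gives
$$\eta(x)-x\eta'(x)=H\Big(\frac x{2-x}\Big)\qquad(0<x<2), \tag{16}$$
where
$$H(s)=\begin{cases}0,&s\ge1,\\h(s),&1/2\le s\le1,\\\log2-s,&0<s\le1/2.\end{cases}$$
The Lyapunov function is
$$L(\xi)=\frac1m\log\det M(\xi)+\sum_iq_i\,\eta(x_i).$$
We need three more lemmas.

**Lemma 4.** *(a) $C_m(\delta)\le m/2$, with equality for $\delta\ge3m/4$.*

*(b) If $0\le\beta\le C_m(\delta)$, then $\psi(1-\lambda z)\le\psi(1+z)$ for $0\le z\le m/\delta-1$.*

*(c) $C_m(\delta)$ is nondecreasing in $\delta$, and $C_m(\delta)/\delta$ is nonincreasing.*

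**Lemma 5.** *Let $\rho,s,s_0>0$, and suppose that $s/s_0$ lies between $1$ and $\rho$. Then*
$$h(\rho)+(\rho-1)\,[H(s)-H(s_0)]\ge0.$$

**Lemma 6.** *Let $\xi$ have positive weights, and let $0\le\beta\le C_m(\delta(\xi))$. Then $\xi'$ has positive weights, and*
$$L(\xi')-L(\xi)\ge(1-\lambda)\,h\Big(1+\frac12\sum_i|q_i-w_i|\Big).$$

**Proof of Lemma 4.** (a) If $\delta\le m/2$, then $C_m(\delta)<\delta\le m/2$. Otherwise put $\beta=m/2$, that is $\lambda=1$, in (14) and use (13).

(b) By (a), $0\le\lambda\le1$. Let $D(z)=\psi(1+z)-\psi(1-\lambda z)$. Then $D(0)=D'(0)=0$, $D(m/\delta-1)\ge0$ and
$$(1+z)^2D''(z)=1-(\lambda+\lambda z)^2\,\psi''(1-\lambda z).$$
By (12), the right side is nonnegative for $\lambda z\le1/3$ and decreasing in $z$ for $\lambda z\ge1/3$. So $D$ is convex, and hence nonnegative, on an initial interval. On the rest of $[0,m/\delta-1]$, if any, it is concave and nonnegative at both ends.

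(c) If $\beta=C_m(\delta)$ and $\delta<\delta_1<m$, then (b) with $z=m/\delta_1-1$ gives $\beta\le C_m(\delta_1)$. The case $\delta_1=m$ follows from (a).

For the second claim, fix $\delta_0$ and put $\gamma=C_m(\delta_0)/\delta_0<1$. For $\delta\le\delta_0$ write $x=m/\delta$, and note that $x\ge2\gamma$ by (a). With $\beta=\gamma\delta$, the argument on the left of (14) is $\tilde x=(1-\gamma)x/(x-\gamma)$. Since $\eta'\le0$,
$$\psi'(\tilde x)\ge h'(\tilde x)=-\frac{\gamma(x-1)}{(1-\gamma)x}.$$
Therefore
$$\frac{\mathrm d}{\mathrm dx}\,[\psi(x)-\psi(\tilde x)]\ge\frac{x-1}x\left(1-\frac{\gamma^2}{(x-\gamma)^2}\right)\ge0.$$
The difference vanishes at $x=m/\delta_0$. It is thus nonnegative for larger $x$, which means that $\gamma\delta\le C_m(\delta)$. ■

**Proof of Lemma 5.** We may assume that $\rho\ne1$. Put $\sigma=\max\{\rho,1/\rho\}$ and $a=1/(1+\sigma)$.

The function $f(s)=-sH'(s)$ equals $\min\{s,1-s\}$ for $s\le1$ and vanishes for $s\ge1$. It is at least $a$ on $[a,1-a]$ and at most $a$ elsewhere. With respect to the measure $\mathrm ds/s$, this interval has mass $\log\sigma$, and the interval between $s_0$ and $s$ has mass at most $\log\sigma$. It follows that
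$$|H(s)-H(s_0)|\le\int_a^{1-a}f(v)\,\frac{\mathrm dv}v=\log\frac{2\sigma}{1+\sigma}.$$
It remains to bound the right side by $h(\rho)/|\rho-1|$. For $\rho>1$, Jensen's inequality gives
$$\log\frac{2\rho}{1+\rho}\le\log\rho-\frac1{\rho-1}\int_1^\rho\log v\,\mathrm dv=\frac{h(\rho)}{\rho-1}.$$
For $\rho<1$, it gives
$$\log\frac2{1+\rho}\le\frac2{1+\rho}-1\le\frac1{1-\rho}\int_\rho^1\frac{\mathrm dv}v-1=\frac{h(\rho)}{1-\rho}.\qquad■$$

**Proof of Lemma 6.** We have $\beta<\delta(\xi)$, so all $t_i$ and $\tau_j$ are positive. Also $0\le\lambda\le1$. Put
$$\tilde x_i=t_ix_i=1+\lambda(1-x_i)\in(0,2).$$
Eliminating $x_i$ from these two expressions shows that
$$\frac{\tilde x_i}{2-\tilde x_i}=R(t_i),\qquad R(t)=\frac{(1+\lambda)t}{2\lambda+(1-\lambda)t}.$$
The function $R$ is nondecreasing, and $R(t)/t$ is nonincreasing. Hence $R(t_i)/R(\tau_j)$ lies between $1$ and $\rho_{ji}=t_i/\tau_j$.

By convexity, $\eta(x_i')\ge\eta(\tilde x_i)+\eta'(\tilde x_i)(x_i'-\tilde x_i)$. Multiply this by $q_i'$, and use (16) and $q_i'x_i'=w_i'=q_i\tilde x_i$. The result is
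$$q_i'\eta(x_i')\ge q_i\eta(\tilde x_i)+(q_i'-q_i)\,H(R(t_i)). \tag{17}$$

Lemma 2(a) gives
$$\sum_i\pi_{ji}(\rho_{ji}-1)=0,\qquad m(q_i'-q_i)=\sum_j\pi_{ji}(\rho_{ji}-1), \tag{18}$$
and consequently
$$\log\frac{\det M(\xi')}{\det M(\xi)}=\sum_j\log\tau_j=m\sum_iq_i\log t_i+\sum_{j,i}\pi_{ji}h(\rho_{ji}). \tag{19}$$
Since $\sum_iq_ix_i=\sum_iq_i\tilde x_i=1$, we also have
$$\sum_iq_i\log t_i=\sum_iq_i\,[h(x_i)-h(\tilde x_i)].$$
Combining this with (17)–(19) and $\psi=h-\eta$, we obtain
$$\begin{aligned}L(\xi')-L(\xi)\ge{}&\sum_iq_i\,[\psi(x_i)-\psi(\tilde x_i)]\\&+\frac1m\sum_{j,i}\pi_{ji}\Big\{h(\rho_{ji})+(\rho_{ji}-1)\big[H(R(t_i))-H(R(\tau_j))\big]\Big\}.\end{aligned}$$
The terms $H(R(\tau_j))$ could be inserted because of the first identity in (18).

By Lemma 5, the double sum is nonnegative. In the first sum, the terms with $x_i\ge1$ are nonnegative by Lemma 4(b). For $x_i=1-z<1$, inequality (13) and convexity of $h$ give
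$$\psi(x_i)-\psi(\tilde x_i)\ge h(1+z)-h(1+\lambda z)\ge(1-\lambda)h(1+z).$$
Hence, by Jensen's inequality,
$$L(\xi')-L(\xi)\ge(1-\lambda)\sum_iq_i\,h\big(1+(1-x_i)_+\big)\ge(1-\lambda)\,h\Big(1+\sum_i(q_i-w_i)_+\Big).$$
The last sum equals $\frac12\sum_i|q_i-w_i|$. ■

**Proof of Theorem 2.** In every step $0\le\lambda\le\kappa/(1-\kappa)<1$. By Lemma 6, the weights stay positive and $L(\xi^{(r)})$ is nondecreasing. Since $0\le\eta\le\log2$, this sequence is bounded above, and the determinants are bounded away from zero. Lemma 6 and (7) then imply
$$T_0\xi^{(r)}-\xi^{(r)}\to0,\qquad\xi^{(r+1)}-\xi^{(r)}\to0. \tag{20}$$
So every limit point is nonsingular and stationary.

We next use a finiteness argument of the kind employed by Yu (2010a). By the equivalence theorem, a stationary design is *D*-optimal among the designs on its own support. Its information matrix is therefore determined by that support. The bounded sequence $M(\xi^{(r)})$ thus has finitely many limit points, and its increments tend to zero. It follows that it converges, say to $\bar M$.

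If $u_i^{\mathrm T}\bar M^{-1}u_i>m$ for some $i$, then for large $r$ we have $t_i\ge d_i/m\ge1+\varepsilon$ with a fixed $\varepsilon>0$. The positive weight $w_i^{(r)}$ would then be unbounded. Hence $\bar M=M_*$, and every limit point is *D*-optimal.

Let $\xi^*$ be a limit point, and fix $\kappa'\in(\kappa,1/2)$. For $0\le\beta\le\kappa'm$, the function $\varphi_\beta$ is convex on $(0,1/(2\kappa')]$. It lies above its tangent at $1$, that is,
$$\varphi_\beta(x)\ge\frac m{m-\beta}\,(1-x),\qquad0<x\le\frac1{2\kappa'}. \tag{21}$$

By (20), the matrix $A$ of Lemma 2(a) tends to $I$, so all $X_j$ tend to $1$. For large $r$, inequality (21) and $\sum_jX_j\le m$ give $\sum_j\varphi_{\beta_r}(X_j)\ge0$. The determinants are thus eventually nondecreasing.

Similarly, $x_i\to1$ on the support of $\xi^*$. For large $r$, (21) and (9) give $\sum_iw_i^*\varphi_{\kappa'm}(x_i)\ge0$. The factor $t_i$ for the shift $\beta_r$ is a convex combination of the factors for the shifts $0$ and $\kappa'm$. The first of these has a coefficient that is independent of $i$ and at least $1-\kappa/\kappa'$. Concavity of the logarithm and (9) yield, for large $r$,
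$$K(\xi^*,\xi^{(r)})-K(\xi^*,\xi^{(r+1)})\ge(1-\kappa/\kappa')\,\Delta(\xi^{(r)})/m\ge0.$$

The divergence tends to zero along a subsequence, so it tends to zero and $\xi^{(r)}\to\xi^*$. Finally, $\Delta(\xi^{(r)})$ is summable and eventually nonincreasing, and hence it is $o(1/r)$. ■

**Proof of Corollary 1.** Condition (15) says that $C_m(\delta_0)\ge\kappa m=\gamma\delta_0$ for $\delta_0=\kappa m/\gamma$. By Lemma 4(c), $C_m(\delta)\ge\min\{\gamma\delta,\kappa m\}$ for all $\delta$, and Theorem 2 applies.

Since $C_m(3m/4)=m/2$, Lemma 4(c) also gives $C_m(\delta_0)\ge2\delta_0/3$ for $\delta_0\le3m/4$. This settles the case $\gamma=2/3$. The four listed pairs are checked in Table 1. ■

**Remark 3** (*The bound $m/2$*). Let $n=m$, and take a nonuniform initial design with $|w_i^{(0)}-1/m|\le1/(3m)$ for all $i$. With $\beta_r=m/2$, formula (11) gives a cycle of period two along which $\beta^{(r)}\ge3m/4$. Thus $\kappa=1/2$ cannot be allowed in Theorem 2 or in Corollary 1, for any $m$.

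**Remark 4** (*Positive weights and shifts below $m/2$ do not suffice*). For $m=3$ and $\kappa=3/7$, the factor $\gamma$ in Corollary 1 cannot be taken arbitrarily close to $1$.

Consider the six points $e_k\pm\sqrt\varepsilon\,e_{k-1}$, with $k$ taken modulo $3$. Give both points of the $k$th pair the weight $W_k/6$, where $\sum_kW_k=3$. Then $M(\xi)=\frac13\operatorname{diag}(W_k+\varepsilon W_{k+1})$, and (7) reads
$$W_k'=Q_k+\lambda(Q_k-W_k),\qquad Q_k=\frac{W_k}{W_k+\varepsilon W_{k+1}}+\frac{\varepsilon W_k}{W_{k-1}+\varepsilon W_k}.$$
Start from
$$(W_1,W_2,W_3)=(\varepsilon^{3/2},\ 2-c-\varepsilon^{3/2},\ 1+c),\qquad0.6\le c\le0.8. \tag{22}$$
The following limits as $\varepsilon\to0$ are uniform in $c$.

We have $Q_1\sim\varepsilon^{1/2}/(2-c)$, $Q_2\to2$ and $Q_3\to1$. A step with $\lambda=2/3$ gives $W_1'$ of exact order $\varepsilon^{1/2}$, together with $W_2'\to2+2c/3$ and $W_3'\to1-2c/3$. Consequently $Q_k'\to1$ for all $k$.

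In the next step choose $\lambda=(Q_2'-\varepsilon^{3/2})/(W_2'-Q_2')$, which tends to $1/(1+2c/3)\in[15/23,5/7]$. Then $W_2''=\varepsilon^{3/2}$ and $W_1''=1+\lambda+o(1)$. For a sufficiently small fixed $\varepsilon$, the vector $(W_2'',W_3'',W_1'')$ is again of the form (22), so the two steps can be repeated forever.

In all steps $0<\lambda<3/4$, that is, $0<\beta_r<3m/7$. All $W_k$ stay in $[\varepsilon^{3/2},3]$, so the factors $t_i$ are bounded away from zero. Hence $\beta_r\le\gamma\beta^{(r)}$ for a constant $\gamma<1$. Nevertheless the determinant is $O(\varepsilon)$ at every second step, whereas $\det M_*\ge1/27$.

The exact range of convergence remains undetermined. Also, Theorems 1 and 2 use different Lyapunov functions, and we make no claim for a rule that alternates between their two ranges infinitely often.

## 4. Numerical comparisons

The tables in this section contain rounded values of the formulas above; they do not report runs of the algorithm. Table 1 verifies the pairs in Corollary 1. In particular, the factor $\gamma=0.7$ tried by Dette et al. (2008) gives convergence in every model (1) once the shift is truncated at $0.49m$.

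**Table 1.** The two sides of (15).

| $\gamma$ | $\kappa$ | $\psi\big((1-\gamma)/(1-\kappa)\big)$ | $\psi(\gamma/\kappa)$ |
|---|---|---|---|
| 0.7 | 0.49 | 0.0676 | 0.0719 |
| 0.75 | 0.48 | 0.1107 | 0.1162 |
| 0.8 | 0.45 | 0.1932 | 0.2024 |
| 0.9 | 1/3 | 0.6404 | 0.7067 |

Table 2 compares the thresholds. The ratio $C_m(\delta)/m$ depends only on $\delta/m$. As $m\to\infty$ with $\delta/m$ fixed, $B_m(\delta)/m$ tends to the value obtained from (14) with $h$ in place of $\psi$.

**Table 2.** Thresholds for the shift, divided by $m$. Theorem 2 also requires $\beta_r\le\kappa m$ with $\kappa<1/2$.

| $\delta/m$ | 0.4 | 0.5 | 0.625 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| Condition (3) | 0.200 | 0.250 | 0.313 | 0.375 | 0.450 |
| $B_m$, $m=3$ | 0.382 | 0.423 | 0.453 | 0.473 | 0.491 |
| $B_m$, $m\to\infty$ | 0.328 | 0.372 | 0.416 | 0.450 | 0.482 |
| $C_m$ | 0.358 | 0.421 | 0.480 | 0.500 | 0.500 |

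For quadratic regression on an interval, the variance function of the *D*-optimal design has minimum $15/8$, which corresponds to the middle column. At this value of $\delta$, condition (3) permits the shift $0.94$, Theorem 1 permits $1.36$, and Theorem 2 permits $1.44$. By (7), the resulting steps are $1.45$, $1.83$ and $1.92$ times as long as the unshifted step. Yu (2010b) relates this ratio $m/(m-\beta)$ to the local speed of convergence when the optimal weights are all positive.
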